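\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathcal E}
\newcommand{\ErrG}{\mathcal E_{\mathrm G}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Counting Stochasticity by Depth: How Well Partially Stochastic ReLU Networks Approximate Mat\'ern Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
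\maketitle

\begin{abstract}
A few stochastic parameters let a neural network reproduce a conditional distribution at each input. Priors and posteriors, however, are distributions over functions, and it has been unclear what a given choice of stochastic parameters can achieve for them. We study ReLU and leaky ReLU networks of width $w$ with $L\le w$ layers. To a mask with $m_l$ stochastic parameters in layer $l$ we attach the count $N=\log w\sum_l(L-l+1)m_l$. For a Mat\'ern process of smoothness $s$ in dimension $d$, every mask has $2$-Wasserstein error at least of order $(1+N)^{-s/d}$, whatever the deterministic values and the joint distribution of the stochastic parameters. This order is attained by every mask that avoids the last $\kappa$ layers and the weights of the first $\kappa$, where $\kappa$ depends only on $s$ and $d$. Independent Gaussians attain it if, in addition, the stochastic weights are not concentrated on a few units. For regression with $n$ observations that cover the domain evenly, we obtain a threshold at $N\asymp n^{d/(2s+d)}$. Far below it, no inference method approximates the Gaussian process posterior asymptotically better than a point estimate. Far above it, the same masks can represent this posterior with vanishing relative error. The upper bounds are existence results with unrestricted weight magnitudes.
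\end{abstract}

\section{Introduction}
Bayesian neural networks express uncertainty through random parameters. Since inference over all parameters is expensive, it is common to randomize a subset, called the \emph{mask}, and to optimize the rest.

\citet{sharma2023} supported this practice by showing that a few stochastic biases give a universal approximator of conditional distributions. \citet{linhard2026} turned this into a certificate for masks and asked which parameters should be stochastic. They learn a mask by fitting the functional prior of the network to a Gaussian process (\textsc{gp}). In an experiment with a bimodal target, they find that the allocation of stochasticity across layers matters greatly, while its placement within a layer does not.

Universality cannot settle their question. It concerns one input at a time, it lets the network grow without bound, and it does not rank the masks that have it. A functional prior or posterior is a joint distribution over all inputs. To compare masks, we need the smallest error with which a given mask in a given network can approximate such a distribution.

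We determine this error up to constant factors for Mat\'ern targets and a broad class of masks. Throughout, the activation is a ReLU or leaky ReLU and the depth is at most the width. The answer is additive: a stochastic parameter is worth the number of layers from it to the output, times the logarithm of the width. We write $N(S)$ for the total over a mask $S$.

Our contributions are: \textbf{(1)} a lower bound of order $(1+N(S))^{-s/d}$ for every mask and every distribution of its parameters (Theorem~\ref{thm:lower}); \textbf{(2)} a matching upper bound for every \emph{interior} mask, meaning one that avoids a constant number of final layers and the weights of a constant number of initial layers, attained by independent Gaussians if the mask is also \emph{spread} over the units (Theorem~\ref{thm:upper}); \textbf{(3)} a bound for arbitrary Gaussian targets, showing that a mask with $N(S)$ far below the effective rank gains almost nothing over a point mass (Theorem~\ref{thm:rank}), and the resulting threshold for Mat\'ern regression on an even design (Theorem~\ref{thm:post}).

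Section~\ref{sec:examples} draws the consequences. A certified mask with a fixed number of stochastic biases needs exponential width at fixed depth. Given the counts in the middle layers, a random mask is optimal up to a constant with high probability. Beyond a constant depth, coming within a constant factor of the fully stochastic network requires a constant fraction of all parameters to be stochastic.

\section{Background}
\paragraph{Notation} Inputs lie in $\X=[0,1)^d$. Unless stated otherwise, $\|\cdot\|$ is the norm of $L^2(\X)$ or the operator norm, and $W_2$ is the $2$-Wasserstein distance on $L^2(\X)$. The constants $c,C>0$ depend only on $s$ and $d$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

\paragraph{Partially stochastic neural networks} Let $\varphi(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$, and set
\[
f_1(x)=\mathbf W_1x+\mathbf b_1,\qquad f_l(x)=\mathbf W_l\varphi(f_{l-1}(x))+\mathbf b_l,\qquad f=f_L .
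\]
Each hidden layer has $w$ units, the output is scalar, and $2\le L\le w$. The parameters of layer $l$ form the set $\Theta^{(l)}$, and a mask is a subset $S$ of $\Theta=\bigcup_l\Theta^{(l)}$. A \emph{functional law} of $S$ is the distribution of $f$ obtained by fixing the parameters outside $S$ and drawing those in $S$ from any joint distribution. This covers priors, variational approximations and exact posteriors, for any fitted value of the deterministic block.

\paragraph{Functional prior} The target $Q$ is the law of the centered Mat\'ern process $g$ of smoothness $s>0$, with
\[
\E[g(x)g(x')]=\int_{\R^d}e^{i\omega\cdot(x-x')}\rho(\omega)\,d\omega,\qquad \rho(\omega)=(1+|\omega|^2)^{-s-d/2}.
\]
We define
\[
\Err(S):=\inf\{W_2(P,Q):\ P\text{ is a functional law of }S\}.
\]
We write $\ErrG(S)$ for the same infimum when the parameters in $S$ must be independent nondegenerate Gaussians, so that $\Err(S)\le\ErrG(S)$.

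The output is continuous and of polynomial growth in the parameters. By dominated convergence, allowing zero variances therefore does not change $\ErrG$. In particular, neither error increases when the mask grows.

\section{Related Works}
\paragraph{Functional priors in Bayesian neural networks} \citet{tran2022} fit parameter priors to a \textsc{gp} in Wasserstein distance, and \citet{linhard2026} sparsify the prior scales under a kernel objective. Quantitative limit theorems compare a fully random network with its own infinite-width limit \citep{eldan2021,wiederhold2026}. Here the target is prescribed, and we optimize over everything the mask leaves free.

\paragraph{Selection of the stochastic parameters} Subnetwork inference selects the mask from a trained network \citep{daxberger2021}. Recent theory treats subnetwork Laplace approximations \citep{raha2026} and compares last-layer with full linearizations \citep{wilson2026}. These analyses use linearized networks. For nonlinear networks, the guarantees of \citet{sharma2023} and \citet{linhard2026} are qualitative and concern single-input marginals, so they are consistent with our lower bounds.

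\paragraph{Trading noise for size} The closest quantitative work is that of \citet{bailey2018}. They use iterated tent maps to turn a few noise inputs into a uniform distribution on a cube of higher dimension, and they prove lower bounds by counting affine pieces. We borrow their use of tent maps. Our target is infinite-dimensional, and our noise sits in prescribed parameters. A layer may hold $w^2$ random weights but passes on only $w$ numbers, so the network must decide from $x$ which ones to read.

\paragraph{Capacity of deep networks} The depth-weighted count of parameters appears in the VC-dimension bound of \citet{bartlett2019}, whose counting argument we use. Deriving approximation lower bounds from sign patterns follows \citet{maiorov1999} and \citet{siegel2023}. Storing many bits in one weight goes back to \citet{bartlett1998} and gives optimal rates for deterministic approximation \citep{yarotsky2018,shen2022a}. \citet{shen2022b} show that few parameters need to depend on the target function, and \citet{zhang2026} studies parameters that are an affine image of a latent vector. Bit extraction normally lets the designer choose where the information is stored and which digits are written. Theorem~\ref{thm:upper} holds for a prescribed mask, and in its Gaussian part the digits are independent noise.

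\paragraph{Approximation of Gaussian processes} Localized expansions of Mat\'ern processes were given by \citet{bachmayr2018}. Giving coarse coefficients more bits than fine ones is standard in random bit approximation \citep{giles2019}. The scale $n^{d/(2s+d)}$ is known as the number of inducing variables for rate-optimal sparse variational regression \citep{nieman2022}.

\section{Methods}
We first bound the error of a mask from below, then show that the bound is attained, and finally turn to posteriors. The proofs are collected in Appendix~\ref{app}.

\subsection{Counting stochasticity}
\begin{definition}[Depth-weighted count]
For a mask $S$ with $m_l:=|S\cap\Theta^{(l)}|$, let
\[
N(S):=\log w\,\sum_{l=1}^L(L-l+1)\,m_l .
\]
\end{definition}

\begin{theorem}[Lower bound for every mask]\label{thm:lower}
For $2\le L\le w$ and every mask $S$,
\[
\Err(S)\ge c\,(1+N(S))^{-s/d}.
\]
\end{theorem}

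The bound holds for weights of any size and for any dependence among the stochastic parameters. At a fixed mask, adding deterministic units helps only through $\log w$.

\subsection{Attaining the bound}
\begin{definition}[Interior and spread masks]\label{def:masks}
Fix an integer $\kappa$. A mask is \emph{interior} if it contains no parameter of the last $\kappa$ layers and no weight of the first $\kappa$ layers. It is \emph{spread} if, for every layer $l$, no unit is an endpoint of more than $\max\{3,k_l/(\log w)^\kappa\}$ of the $k_l$ stochastic weights of that layer.
\end{definition}

An interior mask may contain biases of the first layers, and every mask that consists of biases is spread.

\begin{theorem}[The layer counts determine the error]\label{thm:upper}
There is an integer $\kappa=\kappa(s,d)$ such that the following holds for $2\le L\le w$.
\begin{enumerate}
\item[(i)] If $S$ is interior, then $\Err(S)\asymp(1+N(S))^{-s/d}$.
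\item[(ii)] If $S$ is interior and spread, then also $\ErrG(S)\asymp(1+N(S))^{-s/d}$.
\end{enumerate}
The upper bounds hold with the same constants in $L^2(\mu)$ for every probability measure $\mu$ on $\X$.
\end{theorem}

We fix this $\kappa$ from now on. By (i), two interior masks with the same layer counts have the same error up to a constant. By (ii), if the mask is spread, dependent or non-Gaussian parameters gain at most a constant.

The construction treats the mask as a memory. A stochastic parameter is a word, and the later layers can move through it at a speed of order $\log w$ binary digits per layer. The memory thus holds about $N(S)$ usable bits. A Mat\'ern path can be generated to accuracy $N^{-s/d}$ from $N$ bits, in such a way that each input needs only polylogarithmically many of them.

The main difficulty is that these bits must be fetched in one forward pass, and simultaneous reads from one weight matrix interfere. We separate the reads by assigning the units at random to banks of unequal size. Coarse scales need geometrically fewer bits than fine scales, so this separation costs only a constant factor.

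\begin{remark}\label{rmk:boundary}
Some restriction on the final layers is necessary. If $S$ is one bias of layer $L-1$, then $f(x)$ is monotone in this bias, in the same direction for all $x$. It has at most $n+1$ sign patterns on $n$ inputs, and the proof of Theorem~\ref{thm:lower} gives $\Err(S)\ge c$, although $N(S)=2\log w$.
\end{remark}

\subsection{Inference}
A Gaussian measure with covariance operator $\Sigma$ has distance $\sqrt{\tr\Sigma}$ from the point mass at its mean. This is the error of reporting no uncertainty at all. To improve on it by a fixed proportion, $1+N(S)$ must reach the order of the effective rank $\tr\Sigma/\|\Sigma\|$.

\begin{theorem}[Small masks are no better than point masses]\label{thm:rank}
Let $\mu$ be a probability measure on $\X$, and let $Q'$ be any Gaussian measure on $L^2(\mu)$ with covariance $\Sigma\ne0$. Let $2\le L\le w$, and let $S$ be a mask with
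\[
\delta:=(1+N(S))\,\|\Sigma\|/\tr\Sigma\le1 .
\]
Then every functional law $P$ of $S$ satisfies, in $L^2(\mu)$ and with an absolute constant $C$,
\[
W_2(P,Q')\ge\bigl(1-C\delta\log(e/\delta)\bigr)\sqrt{\tr\Sigma}.
\]
\end{theorem}

Now let $y_i=g(x_i)+\varepsilon_i$ for $i\le n$, with independent standard Gaussian noise. We assume an \emph{even design}: every point of $\X$ is within distance $O(n^{-1/d})$ of some $x_i$. Let $Q_y$ be the \textsc{gp} posterior and $\Sigma_n$ its covariance, which does not depend on $y$.

\begin{theorem}[Threshold for the posterior]\label{thm:post}
Let $n_*:=n^{d/(2s+d)}$. Consider even designs and masks $S_n$ in networks with $2\le L_n\le w_n$, as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $N(S_n)/n_*\to0$, then $W_2^2(P,Q_y)\ge(1-o(1))\tr\Sigma_n$, uniformly over $y$ and over the functional laws $P$ of $S_n$.
\item[(ii)] If $N(S_n)/n_*\to\infty$ and $S_n$ is interior, there are functional laws $P_y$ of $S_n$ with $\E\,W_2^2(P_y,Q_y)=o(\tr\Sigma_n)$, where $y$ is drawn from the \textsc{gp} model.
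\item[(iii)] If $S_n$ in (ii) is also spread, there are deterministic values and an independent Gaussian prior, chosen without $y$, whose exact posterior $P_y$ under the same likelihood satisfies $\E\,W_2^2(P_y,Q_y)=o(\tr\Sigma_n)$. Here $y$ is drawn from the prior predictive distribution of the network.
\end{enumerate}
\end{theorem}

In (i) the deterministic parameters may depend on the data. It therefore applies to the target of the hybrid scheme of \citet{linhard2026}, which is the posterior of the stochastic block at a type-II maximum a posteriori estimate of the deterministic block.

\section{Examples}\label{sec:examples}
We evaluate the bounds on three kinds of masks, always with $L\le w$.

\subsection{Certified masks}
\begin{corollary}\label{cor:cert}
Let $L>\kappa$, and let $S$ consist of $m\ge1$ first-layer biases. Then
\[
\Err(S)\asymp\ErrG(S)\asymp(mL\log w)^{-s/d}.
\]
\end{corollary}
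For $\alpha>0$, $L\ge3$ and $m\le w-d$, these masks satisfy the certificate of \citet{linhard2026}. One stochastic bias does approximate the whole process as $w\to\infty$. Accuracy $\eta$, however, requires $w\ge\exp(c\,\eta^{-d/s}/(mL))$.

\subsection{Random masks}
\begin{corollary}\label{cor:random}
Fix counts $m_l$ that vanish on the first and last $\kappa$ layers, and draw $S$ uniformly among the masks with these counts. With probability at least $1-C/w$, we have $\ErrG(S)\le C\,\Err(S')$ for every mask $S'$ with the same counts.
\end{corollary}
In this range, searching over placements within layers gains at most a constant. Moving all stochastic parameters from layer $L-\kappa$ to layer $\kappa+1$ improves the error by a factor of order $L^{s/d}$. This agrees qualitatively with the permutation experiment of \citet{linhard2026}, which uses a different architecture and target.

\subsection{Fully stochastic networks}
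\begin{corollary}\label{cor:full}
Let $L\ge3\kappa$. Then $\Err(\Theta)\asymp\ErrG(\Theta)\asymp(w^2L^2\log w)^{-s/d}$, and every nonempty mask satisfies
\[
\Err(S)\ge c\,\bigl(|\Theta|/|S|\bigr)^{s/d}\,\ErrG(\Theta).
\]
\end{corollary}
Making a parameter deterministic preserves the set of functions that the network can fit. Making all but a vanishing fraction deterministic nevertheless increases the error for a Mat\'ern prior by an unbounded factor.

\section{Conclusion}
For Mat\'ern targets and ReLU-type networks with $L\le w$, the depth-weighted count $N(S)$ bounds the error of every mask from below and determines it up to constants for interior masks. Independent Gaussian parameters suffice when the mask is also spread. The same count locates the sample size beyond which a mask can no longer represent the posterior uncertainty of the process.

\subsection{Limitations and Future Work}
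\paragraph{Remaining masks.} We have not optimized $\kappa$, and our upper bounds do not cover networks with two hidden layers. The exact value of parameters in the excluded layers is open. We do not know whether independent Gaussians attain the rate on masks that are not spread.

\paragraph{Stability and training.} The constructions use very large weights and many digits of each stochastic parameter. We do not claim that training finds them. The lower bounds apply to every training method.

\paragraph{Other settings.} We do not treat $\tanh$ activations or depths above the width. For the squared exponential kernel we have only Theorem~\ref{thm:rank}. We have not proved Theorem~\ref{thm:post}(iii) for data drawn from the \textsc{gp} model.

\subsection{AI Use Statement}
The results, proofs and text of this paper were produced by an AI system. They have not been independently refereed.

\begin{thebibliography}{99}\small
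\bibitem[Anthony and Bartlett(1999)]{anthony1999} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Arcang\'eli et~al.(2007)]{arcangeli2007} R.~Arcang\'eli, M.~C. L\'opez de Silanes and J.~J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.}, 2007.
\bibitem[Bachmayr et~al.(2018)]{bachmayr2018} M.~Bachmayr, A.~Cohen and G.~Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{J. Fourier Anal. Appl.}, 2018.
\bibitem[Bailey and Telgarsky(2018)]{bailey2018} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem[Bartlett et~al.(2019)]{bartlett2019} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
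\bibitem[Bartlett et~al.(1998)]{bartlett1998} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 1998.
\bibitem[Daxberger et~al.(2021)]{daxberger2021} E.~Daxberger, E.~Nalisnick, J.~Allingham, J.~Antor\'an and J.~M. Hern\'andez-Lobato. Bayesian deep learning via subnetwork inference. \emph{ICML}, 2021.
\bibitem[Eldan et~al.(2021)]{eldan2021} R.~Eldan, D.~Mikulincer and T.~Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. \emph{COLT}, 2021.
\bibitem[Giles et~al.(2019)]{giles2019} M.~Giles, M.~Hefter, L.~Mayer and K.~Ritter. Random bit quadrature and approximation of distributions on Hilbert spaces. \emph{Found. Comput. Math.}, 2019.
\bibitem[Haussler(1995)]{haussler1995} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
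\bibitem[Linhard and Filippone(2026)]{linhard2026} M.~P. Linhard and M.~Filippone. Sparsifying stochasticity, not capacity: Partial stochasticity via deep weight factorization of prior scales. arXiv:2610.09886, 2026.
\bibitem[Lu et~al.(2021)]{lu2021} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 2021.
\bibitem[Maiorov and Ratsaby(1999)]{maiorov1999} V.~Maiorov and J.~Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.}, 1999.
\bibitem[Nieman et~al.(2022)]{nieman2022} D.~Nieman, B.~Szab\'o and H.~van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{JMLR}, 2022.
\bibitem[Raha et~al.(2026)]{raha2026} S.~Raha, K.~Khare and R.~K. Patra. Optimality of sub-network Laplace approximations: New results and methods. arXiv:2605.09075, 2026.
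\bibitem[Sharma et~al.(2023)]{sharma2023} M.~Sharma, S.~Farquhar, E.~Nalisnick and T.~Rainforth. Do Bayesian neural networks need to be fully stochastic? \emph{AISTATS}, 2023.
\bibitem[Shen et~al.(2022a)]{shen2022a} Z.~Shen, H.~Yang and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 2022.
\bibitem[Shen et~al.(2022b)]{shen2022b} Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation in terms of intrinsic parameters. \emph{ICML}, 2022.
\bibitem[Siegel(2023)]{siegel2023} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{JMLR}, 2023.
\bibitem[Talagrand(1996)]{talagrand1996} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Tran et~al.(2022)]{tran2022} B.-H. Tran, S.~Rossi, D.~Milios and M.~Filippone. All you need is a good functional prior for Bayesian deep learning. \emph{JMLR}, 2022.
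\bibitem[Wiederhold et~al.(2026)]{wiederhold2026} L.~Wiederhold, N.~Ayday and D.~Ghoshdastidar. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
\bibitem[Wilson et~al.(2026)]{wilson2026} J.~Wilson, C.~van der Heide, L.~Hodgkinson and F.~Roosta. Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741, 2026.
\bibitem[Yarotsky(2018)]{yarotsky2018} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem[Zhang(2026)]{zhang2026} S.~Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
\end{thebibliography}

\appendix
\section{Theoretical Results and Proofs}\label{app}

\subsection{Counting stochasticity}
The following is the counting argument of \citet{bartlett2019}, applied to the stochastic parameters alone.

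\begin{lemma}[Sign patterns]\label{lem:signs}
Fix the deterministic parameters, $n\ge|S|$ inputs $x_i$ and thresholds $t_i$. Let $\Gamma$ be the number of vectors $(\one\{f(x_i)>t_i\})_{i\le n}$ obtained as the parameters in $S$ vary. Then
\[
\log\Gamma\le10N(S)+n/20 .
\]
In particular, these functions $f$ form a class of pseudo-dimension at most $16N(S)$.
\end{lemma}

\begin{proof}
We use that $p$ polynomials of degree at most $D$ in $M\le p$ variables have at most $2(2epD/M)^M$ patterns of positivity \citep[Theorem~8.3]{anthony1999}.

Put $M_l=m_1+\dots+m_l$, so that $N(S)=\log w\sum_lM_l$. Fix the activation patterns of the layers before $l$ at all $n$ inputs. The at most $nw$ pre-activations of layer $l$ are then polynomials of degree at most $L$ in $M_l$ variables. Refining layer by layer, and subtracting the thresholds in the last layer, gives
\[
\Gamma\le\prod_{l:\,M_l\ge1}(4enwL/M_l)^{M_l}.
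\]
Since $\log u\le\log(20L)-1+u/(20L)$ for $u>0$, the logarithm of the $l$-th factor is at most $M_l\log(80wL^2)+n/(20L)$. The first claim follows from $80wL^2\le w^{10}$.

If $n\ge|S|$ points are shattered, then $n\log2\le10N(S)+n/20$, so $n\le16N(S)$. Finally, $|S|\le16N(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be the least integer with $n:=M^d\ge100(1+N(S))$, and put $h=1/M$. For $u\in[0,h)^d$ consider the grid $x_k=u+hk$ with $k\in\{0,\dots,M-1\}^d$. For real $a_k$, Parseval's identity on $[-\pi/h,\pi/h]^d$ gives
\[
\operatorname{Var}\Bigl(\sum_ka_kg(x_k)\Bigr)=\int\Bigl|\sum_ka_ke^{ih\omega\cdot k}\Bigr|^2\rho(\omega)\,d\omega\ge c_0h^{2s}\sum_ka_k^2
\]
with $c_0=c_0(s,d)>0$. Hence $(g(x_k))_k$ has the law of $G+\sqrt{c_0}\,h^s\xi$, where $\xi$ is standard Gaussian and independent of $G$.

Fix the deterministic parameters and condition on $G$. If $f$ has the pattern $v_k=\one\{f(x_k)>G_k\}$, then
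\[
\sum_k\bigl(f(x_k)-G_k-\sqrt{c_0}\,h^s\xi_k\bigr)^2\ge c_0h^{2s}R_v,\qquad R_v:=\sum_{k:\,v_k\ne\one\{\xi_k>0\}}\xi_k^2 .
\]
For fixed $v$ we have $\E e^{-4R_v}=(\frac12+\frac16)^n$. By Lemma~\ref{lem:signs}, at most $e^{3n/20}$ patterns occur. Jensen's inequality gives
\[
4\,\E\min_vR_v\ge n\log\tfrac32-\tfrac{3n}{20}\ge\tfrac n4 .
\]
Thus $\E\sum_k(f-g)^2(x_k)\ge c_0h^{2s}n/16$ under every coupling. Integrating over $u\in[0,h)^d$ yields $\E\|f-g\|^2\ge c_0h^{2s}/16$, and $h\asymp(1+N(S))^{-1/d}$.
\end{proof}

\subsection{Attaining the bound}
We describe a local way to generate $g$, show how a network can execute it, and then place its random bits in the mask.

\subsubsection*{A local expansion}
Let $A=A(s,d)$ be a large integer and $\Phi$ the standard Gaussian distribution function. For $i\ge0$ put
\[
D_i=A(i+1)^2,\qquad K_i=\bigl\lceil\sqrt{A(i+1)}\,\bigr\rceil,\qquad b_i=2K_i^2 ,
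\]
and let $q_i$ be $\Phi^{-1}$ clipped to $[-K_i,K_i]$. A random variable $U\in[0,1]$ \emph{encodes} a standard Gaussian $\xi$ \emph{at precision $i$} if $|U-\Phi(\xi)|\le2^{-b_i}$. The function $q_i$ has Lipschitz constant $\sqrt{2\pi}e^{K_i^2/2}$, and $\E(|\xi|-K)_+^2\le e^{-K^2/2}$. For large $A$, every encoding therefore satisfies
\begin{equation}\label{eq:encode}
\bigl(\E(q_i(U)-\xi)^2\bigr)^{1/2}\le Ce^{-K_i^2/4}\le C2^{-(s+1)i}.
\end{equation}

\begin{lemma}[Local expansion]\label{lem:exp}
We can write $g=\sum_{j\ge0}g_j$ with
\[
g_j(x)=2^{-js}\sum_{k\in\Z^d}\xi_{jk}\,\psi_j(2^jx-k),
\]
where the $\xi_{jk}$ are independent standard Gaussians, $g_j$ is stationary with spectrum in $\{|\omega|\le2^{j+1}\}$, and the derivatives of $\psi_j$ of each order are bounded uniformly in $j$.

Given $J\ge0$, call $(j,k)$ \emph{active at $x$} if $j\le J$ and $2^jx-k\in[-D_{J-j}/2,D_{J-j}/2)^d$. Then for every $x$:
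\begin{enumerate}
\item[(a)] the variances of the inactive terms sum to at most $C2^{-2Js}$;
\item[(b)] if each active $\xi_{jk}$ is replaced by $q_{J-j}(U)$, where $U$ encodes it at precision $J-j$, the root mean square changes of the terms sum to at most $C2^{-Js}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an even cutoff $\chi:\R^d\to[0,1]$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$, and that lies in the Gevrey class $|\partial^\nu\chi|\le C^{|\nu|+1}(\nu!)^2$. This class is closed under products and under composition with analytic functions. Set
\[
\chi_0(\omega)=\sin\bigl(\tfrac\pi2\chi(\omega)\bigr),\qquad
\chi_j(\omega)=\sin\bigl(\tfrac\pi2\chi(2^{-j}\omega)\bigr)\cos\bigl(\tfrac\pi2\chi(2^{1-j}\omega)\bigr)\quad(j\ge1).
\]
The sum $\sum_j\chi_j^2$ telescopes to $1$. Let
\[
\widehat\psi_j(\omega)=(4^{-j}+|\omega|^2)^{-(2s+d)/4}\chi_j(2^j\omega),\qquad
\psi_j(x)=(2\pi)^{-d/2}\int e^{i\omega\cdot x}\widehat\psi_j(\omega)\,d\omega .
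\]
The function $\widehat\psi_j$ is even and supported in $(-\pi,\pi)^d$. By Parseval's identity on this cube,
\[
\sum_k\psi_j(x-k)\psi_j(x'-k)=\int e^{i\omega\cdot(x-x')}\widehat\psi_j(\omega)^2\,d\omega .
\]
So $g_j$ has spectral density $\rho\chi_j^2$, and $\sum_jg_j$ has law $Q$.

For $j\ge1$, the factor $\chi_j(2^j\omega)$ does not depend on $j$ and vanishes for $|\omega|\le1/2$. The $\widehat\psi_j$ therefore satisfy the Gevrey bounds uniformly in $j$. This bounds the derivatives of $\psi_j$. Integrating by parts about $c\sqrt{|x|}$ times gives $|\psi_j(x)|\le Ce^{-c\sqrt{|x|}}$.

The levels $j>J$ have total variance at most $C2^{-2Js}$. The inactive terms of level $J-i$ have total variance at most $C2^{-2(J-i)s}e^{-c\sqrt A(i+1)}$, which gives (a) for large $A$. By \eqref{eq:encode} and $\sum_k|\psi_j(x-k)|\le C$, the sum in (b) is at most $C\sum_i2^{-(J-i)s}2^{-(s+1)i}\le C2^{-Js}$.
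\end{proof}

Let $\Lambda(u)=\operatorname{dist}(u,2\Z)$ be the periodic tent map. It satisfies $\Lambda(2^n\Lambda(u))=\Lambda(2^nu)$ for integers $n\ge0$. A \emph{slot} is an interval $[o,o+b)$ with integer \emph{offset} $o\ge0$ and integer length $b\ge1$. Its \emph{content} in a number $u$ is the string of the first $b$ binary digits of $\Lambda(2^ou)$.

\begin{lemma}[Slots]\label{lem:slots}
If $V$ is uniform on $[0,1]$, the contents in $V$ of finitely many disjoint slots are independent and uniform. In particular, every choice of contents is realized by some number in $[0,1]$.
\end{lemma}

\begin{proof}
The map $u\mapsto\Lambda(2^bu)$ sends each dyadic interval of length $2^{-b}$ affinely onto $[0,1]$. So $\Lambda(2^bV)$ is uniform and independent of the first $b$ digits of $V$. Apply this in turn to the slots and the gaps between them.
\end{proof}

\subsubsection*{Reading a mask}
Below, $S$ is interior, $w\ge w_0(s,d)$ and $J\le5\log_2w$. A quantity is \emph{polylogarithmic} if it is at most $C(\log w)^C$, with $C$ independent of $\kappa$. A function on $\X$ is \emph{simple} if it is built from affine maps and polylogarithmically many floors, nested at most twice, whose arguments are bounded by $w^6$ in absolute value.

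A parameter $e\in S$ in layer $l$ has value $\theta_e$ and \emph{capacity}
\[
B_e=\tfrac1{10}(L-l+1)\log w .
\]
Thus $\sum_{e\in S}B_e=N(S)/10$ and $B_e\ge\frac\kappa{10}\log w$. The \emph{target} of $e$ is the unit that it feeds. The \emph{source} of a weight is the unit that it multiplies.

\begin{definition}[Program]\label{def:program}
A program designates some parameters of $S$ as \emph{words}, and has polylogarithmically many banks and terms.
\begin{itemize}
\item A \emph{bank} $t$ has a simple integer-valued address $p_t(x)$ and a set of words. Each of these words has an integer $c_{t,e}$ and an interval of integers $I_{t,e}$. The intervals of one bank are disjoint.
\item A \emph{term} has a bank $t$, a precision $i\le J$, simple functions $o:\X\to\Z$ and $z:\X\to[0,1]^d$, and a function $F$ whose $C^r([0,1]^d)$ norm is polylogarithmic for each fixed $r$. If $p_t(x)\in I_{t,e}$, we require $0\le o(x)+c_{t,e}\le B_e$, and the term has the value
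\[
q_i\bigl(\Lambda(2^{o(x)+c_{t,e}}\theta_e)\bigr)\,F(z(x)).
\]
If $p_t(x)$ lies in no interval, its value is $0$.
\end{itemize}
The value of the program is the sum of its terms. The program is \emph{$\epsilon$-feasible} if the words have at most $\epsilon w$ sources and $\epsilon w$ targets in each layer, no unit is both a source and a target, and one of the following holds.
\begin{itemize}
\item[(D)] Distinct words have distinct targets, and each layer has at most $2\epsilon w$ pairs $(t,e)$ of a bank and one of its words.
\item[(A)] All words are weights, each source and each target is used by only one bank, and the intervals of the words with a common source have an interval as their union.
\end{itemize}
\end{definition}

\begin{lemma}[Executing a program]\label{lem:exec}
There is an absolute constant $\epsilon\in(0,1/2)$ such that the following holds for large $\kappa$ and $w$. Given an $\epsilon$-feasible program and a probability measure $\mu$ on $\X$, the parameters other than the words can be fixed so that:
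\begin{enumerate}
\item[(a)] $|f|\le w$ for all inputs and all values of the words;
\item[(b)] $f(x)$ is within $w^{-5s}$ of the value of the program whenever all words lie in $[0,1]$ and $x$ lies outside a fixed set of $\mu$-measure at most $e^{-w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sources and targets will have pre-activations in $[0,1]$, where $\varphi$ is the identity. All other computations use the remaining units, none of whose incoming parameters is a word. We describe them with ReLUs, each of which costs two units because $u_+=(\varphi(u)+\alpha\varphi(-u))/(1-\alpha^2)$.

Carrying a number through a layer takes $O(1)$ units. For integers $p,a,a'$ and $|u|\le H$, the \emph{gate}
\[
u\,\one\{a\le p<a'\}=(u-H\gamma)_+-(-u-H\gamma)_+,\qquad\gamma=(a-p)_++(p-a'+1)_+,
\]
takes two layers and $O(1)$ units. We choose $H$ larger than every quantity that is gated in the situation of (b).

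\emph{Step 1: addresses.} Let $\beta=\lfloor\frac12\log_2w\rfloor$ and $R=2^\beta$. To compute a floor, add an integer to make its argument $u$ nonnegative, and extract the boundedly many digits in base $R$ from the top. The leading digit is $\sum_{k=1}^{R-1}\one\{u\ge kR^n\}$, and we subtract $R^n$ times this digit before continuing. Replace each indicator by a ramp on $[kR^n-\eta,kR^n]$. Each digit then takes one layer and $O(R)$ units, and the result is exact unless the fractional part of $u$ exceeds $1-\eta$.

The set of inputs at which this happens for some floor decreases to the empty set as $\eta\downarrow0$. Choose $\eta$ so that its measure is at most $e^{-w}$. Outside this set, all simple functions are available after an absolute number $\kappa_0$ of layers, and we carry them forward.

\emph{Step 2: loading.} For each bank $t$ and layer $l$ we compute a triple. It equals $(\theta_e,c_{t,e},1)$ if $p_t(x)\in I_{t,e}$ for a word $e$ of layer $l$, and it is zero otherwise. The parameters into a target that are not words are set to zero.

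In case (D), let every source output the constant $1$. The target of $e$ then outputs $\theta_e$. Carry this value for $\kappa_0$ layers, gate $(\theta_e,c_{t,e},1)$ by the condition $p_t\in I_{t,e}$, and sum over the words of the bank in layer $l$.

In case (A), we have $l>\kappa$, so the addresses are available in time. Let each source of bank $t$ output the indicator that $p_t$ lies in the union of the intervals of its words. This union is an interval, so on the integers its indicator is a linear combination of four ReLUs of $p_t$. At most one source of the bank is active. A target of the bank outputs $\theta_e$ if a word $e$ joins it to the active source, and $0$ otherwise. Next to each target, $O(1)$ further units read the same sources with fixed weights. They output $c_{t,e}$ and the endpoints of $I_{t,e}$, or zeros if there is no such word, which represent an empty interval. Gate and sum as before.

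Loading from one layer occupies boundedly many layers. All loading together therefore takes $O(\epsilon w)$ units per layer, with an absolute constant.

\emph{Step 3: shifting.} Each term has a register $(u,n)$ and a flag, all initially zero. The register is updated in rounds by
\[
(u,n)\mapsto\bigl(\Lambda(2^{n'}u),\,n-n'\bigr),\qquad n'=\min\{n,\beta\}.
\]
A round takes three layers and $O(R)$ units. The first layer computes $n'$ and the piecewise linear functions $\Lambda(2^ku)$ on $[0,1]$ for $0\le k\le\beta$. The next two select $k=n'$ with gates.

Between rounds, each newly loaded triple $(\theta,c',\iota)$ of the term's bank adds $(\theta,\,c'+\iota\,o(x))$ to the register and $\iota$ to the flag. The product $\iota\,o(x)$ is a gate. At most one triple of the bank is nonzero, and the update fixes $(0,0)$.

We reserve $C$ final layers for Step 4. A word of layer $l$ then passes through at least $(L-l-C)/3\ge(L-l+1)/4$ rounds, provided $\kappa$ is large. Since $\beta\ge0.6\log w$ for large $w$, this exhausts any offset up to $B_e$. If the flag is $1$, the register ends with $u=\Lambda(2^{o(x)+c_{t,e}}\theta_e)$.

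\emph{Step 4: synthesis.} Put $K=K_i=O(\sqrt{\log w})$ and $\Delta_n=\Phi(n+1)-\Phi(n)$. Then
\[
q_i(u)=-K+\sum_{n=-K}^{K-1}h_n(v_n(u)),\qquad h_n(v)=\Phi^{-1}(\Phi(n)+v\Delta_n)-n,
\]
where $v_n(u)$ is $(u-\Phi(n))/\Delta_n$ clipped to $[0,1]$. We have $0<h_n'\le e^K$ and $h_n''=(n+h_n)(h_n')^2$. By induction, $\|h_n\|_{C^r}\le C_rK^re^{rK}$. For fixed $r$ and large $w$, the functions $KF(z)$ and $h_n(v)F(z)$ thus have $C^r([0,1]^{d+1})$ norm at most $w$.

By \citet[Theorem~1.1]{lu2021}, for every integer $M\ge2$ a function $G\in C^r([0,1]^{d+1})$ is uniformly approximated within $C_{r,d}\|G\|_{C^r}M^{-2r/(d+1)}$ by a ReLU network of width $C_{r,d}M\log M$ and depth $C_{r,d}$. Take $M=\lceil\sqrt w\,\rceil$ and $r=\lceil(d+1)(5s+2)\rceil$. Each of the polylogarithmically many errors is then at most $Cw^{-5s-1}$. Gate each term by its flag, sum, and clip to $[-w,w]$. The value of the program is polylogarithmic, so clipping does not increase the error.

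In total, each layer uses $O(\epsilon w)+C\sqrt w(\log w)^C$ units. This is at most $w$ for small $\epsilon$ and large $w$.
\end{proof}

\subsubsection*{Placing the bits}
The lower bounds in Theorem~\ref{thm:upper} are Theorem~\ref{thm:lower}. For the upper bounds, let $c_1=c_1(s,d)\le1$ be small, and let $J$ be the largest integer with
\[
2^{Jd}\le c_1N(S).
\]
If $J<0$ or $w<w_0$, then $N(S)\le C$ and the zero network suffices. Otherwise $N(S)\le w^5$, so $J\le5\log_2w$ and $w^{-5s}\le2^{-Js}$. It remains to achieve error $C2^{-Js}$. The constants are chosen in the order $A,\epsilon,\kappa,c_1,w_0$.

We use the following \emph{thinning} twice. In each hidden layer, choose independently two disjoint uniformly random sets of $\lfloor\epsilon w\rfloor$ units, as permitted sources and permitted targets. A given parameter is permitted with probability at least $\epsilon^2/4$. Hence some choice retains this fraction of the capacity of any given subset of $S$.

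\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
\emph{Step 1: banks.} For $0\le j\le J$ put $i=J-j$ and $D=D_i$. Create a bank $t=(j,r)$ for each $r\in\{0,\dots,D-1\}^d$. Exactly one $k\equiv r\pmod D$ is active at $x$ on level $j$, namely
\begin{equation}\label{eq:active}
k=r+Da_t(x),\qquad a_t(x)=\Bigl\lfloor\frac{2^jx-r}{D}+\frac12\Bigr\rfloor\in\{-1,\dots,2^j\}^d ,
\end{equation}
with coordinatewise operations. Let $p_t(x)$ be the lexicographic rank of $a_t(x)$. The bank has one term, with precision $i$ and
\begin{equation}\label{eq:term}
z(x)=\frac{2^jx-k}{D}+\frac12,\qquad F(z)=2^{-js}\psi_j\bigl(D(z-\tfrac12)\bigr).
\end{equation}
Each of the $(2^j+2)^d$ coefficients of the bank needs a slot of length $b_i$. Call their total length $M_t$, and set
\[
\pi_t=\frac{\epsilon}{4(i+1)^2D_i^d}.
\]
Then $\sum_t\pi_t<\epsilon/2$, and $\sum_t\pi_t^{-2}$ is polylogarithmic. Since $2^{-id}$ decays faster than any power of $i$,
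\begin{equation}\label{eq:demand}
M_t\le C(i+1)2^{-id}2^{Jd}\le C\pi_t^2\,2^{Jd}\le Cc_1\pi_t^2N(S).
\end{equation}

\emph{Step 2: packing.} Let $o_0=\lceil\log_2w\rceil$. For large $\kappa$ we have $o_0+b_J\le B_e/2$ for all $e\in S$. Given a list of words, we assign consecutive slots within $[o_0,B_e]$ to the coefficients in order of address, and move to the next word when a slot does not fit. Each completed word holds length at least $B_e/2$. So the packing succeeds if the total capacity is at least twice the total demand. Words that receive no slot are discarded.

The addresses of bank $t$ that are stored in $e$ form an interval $I_{t,e}$, and their offsets have the form $b_ip_t+c_{t,e}$. We therefore take $o(x)=b_ip_t(x)$.

\emph{Step 3: choosing the words.} Let $S_1$ consist of the biases in $S$ and the weights of $S$ in layers with $k_l\le3(\log w)^\kappa$. Let $S_2=S\setminus S_1$. One of these sets carries half of the capacity.

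Suppose it is $S_1$. Since $S$ is spread, each unit is the target of at most four parameters of $S_1$. Keep one for each target and apply the thinning. The remaining capacity is at least $cN(S)$, which exceeds $2\sum_tM_t$ for small $c_1$ by \eqref{eq:demand}. Pack the banks one after another into these words. The number of pairs $(t,e)$ in a layer is at most its number of words plus the number of banks, so (D) holds.

Suppose it is $S_2$, and let $B\ge N(S)/20$ be its capacity. Give the hidden units independent roles. A unit becomes a source of bank $t$ with probability $\pi_t$, a target of bank $t$ with probability $\pi_t$, and has no role otherwise. Let $Y_t$ be the capacity of the weights in $S_2$ that lead from a source of $t$ to a target of $t$. Then $\E Y_t=\pi_t^2B$.

The indicators of two weights in this sum are independent if the weights share no unit. They are mutually exclusive if the target of one is the source of the other. By the spread condition, the weights in the layer of $e$ that share a unit with $e$, including $e$, have total capacity at most $2B(\log w)^{-\kappa}$. Hence
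\[
\operatorname{Var}Y_t\le2\pi_t^2B^2(\log w)^{-\kappa},\qquad
\sum_t\mathbb P\bigl(Y_t<\tfrac12\pi_t^2B\bigr)\le8(\log w)^{-\kappa}\sum_t\pi_t^{-2}<\tfrac12
\]
for large $\kappa$ and $w$. By Hoeffding's inequality, the probability that some layer has more than $\epsilon w$ sources or more than $\epsilon w$ targets is at most $2Le^{-\epsilon^2w/2}<1/2$.

Fix roles for which neither failure occurs. By \eqref{eq:demand}, $Y_t\ge2M_t$ for all $t$ when $c_1$ is small. Pack each bank into its own weights, listed source by source. Then (A) holds.

\emph{Step 4: coupling.} Apply Lemma~\ref{lem:exec}. Draw the words independently from $\mathcal N(\frac12,\frac1w)$, and give the other parameters of $S$ variance zero.

A word leaves $[0,1]$ with probability at most $2e^{-w/8}$. The variable $2^{o_0}\theta_e$ has variance at least $w$. The Fourier series of its density modulo $2$ shows that $\Lambda(2^{o_0}\theta_e)$ is within $Ce^{-w}$ of the uniform distribution in total variation. So there are independent uniform variables $V_e$ and an event $\Omega$ with $\mathbb P(\Omega^c)\le Cw^3e^{-w/8}$, on which $\theta_e\in[0,1]$ and $\Lambda(2^{o_0}\theta_e)=V_e$ for every word. On $\Omega$ we have $\Lambda(2^o\theta_e)=\Lambda(2^{o-o_0}V_e)$ for $o\ge o_0$.

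Shift all slots down by $o_0$. By Lemma~\ref{lem:slots}, their contents in the $V_e$ are independent and uniform. Extend each content by fresh random digits to a uniform variable, and apply $\Phi^{-1}$ to define the coefficient $\xi_{jk}$ of that slot. Draw the remaining coefficients independently, and define $g$ by Lemma~\ref{lem:exp}.

On $\Omega$, the program evaluates the active terms of $g$ with encoded coefficients. By Lemmas~\ref{lem:exp} and~\ref{lem:exec}, $\E[(f-g)^2(x)\one_\Omega]\le C2^{-2Js}$ outside the exceptional set of inputs. Since $|f|\le w$, the event $\Omega^c$ and the exceptional set contribute at most $Cw^2(\mathbb P(\Omega^c)^{1/2}+e^{-w})\le C2^{-2Js}$. Thus $\E\|f-g\|_{L^2(\mu)}^2\le C2^{-2Js}$.
\end{proof}

Without the spread condition there may be no room for simultaneous reads. We then use dependence among the parameters to put everything that an input needs into one word.

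\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
If the biases carry half of the capacity, apply part (ii) to them. Otherwise, apply the thinning to the weights, which leaves words of total capacity at least $cN(S)$.

\emph{Step 1: one cube per word.} Let $C_1=C_1(s,d)$ be the constant in Step 2. For a word $e$, let $i\in\{0,\dots,J\}$ be maximal with $C_12^{id}\le B_e/2$, which exists for large $\kappa$. Give $e$ the level $j=J-i$ and the volume $2^{-jd}$. Either some word has volume $1$, or every word has volume at least $cB_e2^{-Jd}$. In both cases the volumes sum to at least $1$ when $c_1$ is small.

List the words by layer and then by source. Their volumes are nonincreasing powers of $2^{-d}$. Traverse the dyadic cubes in Morton order, in which the subcubes of each cube are consecutive, and give each word the next free cube of its volume. An initial segment of the list tiles $\X$, and we discard the rest.

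Create one bank for each level $j$. Its address is the Morton rank of the level-$j$ cube that contains $x$. This is an integer combination of the coordinates of $\lfloor2^nx\rfloor$ for $n\le j$, so it is simple. The interval of a word consists of the rank of its cube, and $c_{t,e}=0$. All words of one layer have the same level, so (A) holds.

\emph{Step 2: the content of a word.} Consider a word of level $j=J-i$. For $x$ in its cube, the corner $x_0=2^{-j}\lfloor2^jx\rfloor$ and the local coordinate $2^j(x-x_0)$ are simple functions of $x$. The word stores two kinds of standard Gaussians.

First, for each pair $t=(j',r)$ as in \eqref{eq:active} with $j\le j'\le J$, it stores at precision $J-j'$ the coefficients whose index $a$ satisfies $a-a_t(x_0)\in\{0,\dots,2^{j'-j}\}^d$. These include all coefficients of $t$ that are active in the cube. In lexicographic order, the offset of the active one is affine in $a_t(x)-a_t(x_0)$, hence simple. The associated term is \eqref{eq:term}. The total length is
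\[
\sum_{i'=0}^{i}b_{i'}D_{i'}^d\,(2^{i-i'}+1)^d\le C2^{id}.
\]

Second, if $j\ge1$, the word stores a Taylor polynomial of $g_{<j}=\sum_{j'<j}g_{j'}$. For a multi-index $\nu$ write $2^{-j|\nu|}\partial^\nu g_{<j}(x_0)=\sigma_\nu\zeta_\nu$ with $\zeta_\nu$ standard Gaussian. By stationarity, $\sigma_\nu$ depends only on $j$ and $\nu$, and
\[
\sigma_\nu^2\le\int_{|\omega|\le2^j}(2^{-j}|\omega|)^{2|\nu|}\rho(\omega)\,d\omega\le
\begin{cases}C,&|\nu|\le s,\\ C2^{-2js},&|\nu|>s.\end{cases}
\]
For $|\nu|\le A(i+1)$ we store $\zeta_\nu$, at precision $J$ if $|\nu|\le s$ and at precision $i$ otherwise. The associated term has a constant offset, $z(x)=2^j(x-x_0)$ and $F(z)=\sigma_\nu z^\nu/\nu!$. The total length is at most $C(i+1)^{d+1}+C\log w$.

Altogether the length is at most $C_12^{id}+C\log w$, which defines $C_1$. For large $\kappa$ this is at most $B_e$.

\emph{Step 3: coupling.} Draw $g$. By Lemma~\ref{lem:slots}, we can choose each $\theta_e\in[0,1]$ from a finite set, as a measurable function of the coefficients of $g$, so that every slot encodes its Gaussian. This defines a joint distribution of the words and a coupling with $g$. The other parameters take the values from Lemma~\ref{lem:exec}.

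By Lemma~\ref{lem:exp}, the levels $j'\ge j$ are reproduced with root mean square error at most $C2^{-Js}$. The process $g_{<j}$ has bounded spectrum, so its Taylor series converges in mean square. We have $\sum_\nu2^{|\nu|}/\nu!=e^{2d}$ and may take $A\ge s$. By \eqref{eq:encode}, truncating and encoding the series cost at most
\[
C2^{-js}2^{-A(i+1)}+C2^{-js}2^{-(s+1)i}+C2^{-(s+1)J}\le C2^{-Js}.
\]
Lemma~\ref{lem:exec} now gives $\E\|f-g\|_{L^2(\mu)}^2\le C2^{-2Js}$, with the exceptional inputs handled as in part (ii).
\end{proof}

\subsection{Inference}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
All function norms are in $L^2(\mu)$. Write a draw from $Q'$ as $\bar g+Z$ with $Z$ centered. Let $\sigma(x)^2=\E Z(x)^2$, $\tau=\tr\Sigma=\|\sigma\|^2$ and $\lambda=\|\Sigma\|$. Put $K=1/\delta$, and let $[u]$ denote $u$ clipped pointwise to $[-K\sigma,K\sigma]$. Clipping is a contraction, and $\E\|Z-[Z]\|^2\le e^{-K^2/2}\tau\le\delta^2\tau$.

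Fix the deterministic parameters. Pointwise nondecreasing transformations do not increase pseudo-dimension. By Lemma~\ref{lem:signs}, the functions $[f-\bar g]/(K\sigma)$ on $\{\sigma>0\}$ form a class of pseudo-dimension $V\le16N(S)$ with values in $[-1,1]$. By \citet{haussler1995}, such a class has an $\eta$-net of size at most $e(V+1)(C/\eta)^{2V}$ in $L^2$ of any probability measure, for $0<\eta\le1$. Use the measure $\sigma^2\mu/\tau$ and $\eta=\delta^2$. The functions $[f-\bar g]$ then have a net $\mathcal V$ of radius $\delta\sqrt\tau$ with
\[
\log|\mathcal V|\le C(1+N(S))\log(e/\delta).
\]
For fixed $v$ we have $\E\exp\bigl((2\langle Z,v\rangle-\|v\|^2)/(2\lambda)\bigr)\le1$. By Jensen's inequality,
\[
\E\min_{v\in\mathcal V}\|Z-v\|^2\ge\tau-2\lambda\log|\mathcal V|\ge\tau\bigl(1-C\delta\log(e/\delta)\bigr).
\]
Under any coupling,
\[
\min_{v\in\mathcal V}\|Z-v\|\le\|Z-[Z]\|+\|\bar g+Z-f\|+\delta\sqrt\tau .
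\]
Take root mean squares and use $\sqrt{(1-u)_+}\ge1-u$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Constants may now also depend on the design constant. Note that $n_*/n=n_*^{-2s/d}$.

\emph{Step 1: the posterior covariance.} Let $\mathcal H=H^{s+d/2}(\R^d)$ be the reproducing kernel Hilbert space of $g$. The posterior covariance is the reproducing kernel for the norm $\|u\|_n^2=\|u\|_{\mathcal H}^2+\sum_iu(x_i)^2$. For a design with sufficiently small fill distance $h$, the sampling inequality of \citet{arcangeli2007} states that
\[
\|u\|^2\le C\Bigl(h^{2s+d}\|u\|_{\mathcal H}^2+h^d\sum_iu(x_i)^2\Bigr).
\]
Hence $\|\Sigma_n\|=\sup_u\|u\|^2/\|u\|_n^2\le C/n$.

The posterior variance at $x$ is $\sup_uu(x)^2/\|u\|_n^2$. Test it with a smooth bump of height $1$ and radius $n_*^{-1/d}$ centered at $x$. Then $\|u\|_{\mathcal H}^2\le Cn/n_*$, and the average of $\sum_iu(x_i)^2$ over $x\in\X$ is at most $Cn/n_*$. Jensen's inequality gives $\tr\Sigma_n\ge cn_*/n$.

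\emph{Step 2: parts (i) and (ii).} Step 1 gives $\tr\Sigma_n/\|\Sigma_n\|\ge cn_*$, so (i) follows from Theorem~\ref{thm:rank}.

In (ii) and (iii), put $\eta_n^2=N(S_n)^{-2s/d}=o(\tr\Sigma_n)$. For (ii), take a coupling with $\E\|f-g\|^2\le C\eta_n^2$ from Theorem~\ref{thm:upper}(i), and generate $y$ from $g$. The conditional law $P_y$ of $f$ given $y$ is a functional law of $S_n$. Conditioning the coupling on $y$ gives $\E W_2^2(P_y,Q_y)\le C\eta_n^2$.

\emph{Step 3: an auxiliary observation.} For (iii), apply Theorem~\ref{thm:upper}(ii) to the average of Lebesgue measure and the empirical measure of the design. This gives an independent Gaussian prior and a coupling with
\begin{equation}\label{eq:coupling}
\E\|f-g\|^2+\frac1n\sum_i\E(f-g)^2(x_i)\le C\eta_n^2 .
\end{equation}
Fix $M\ge1$, and put $k=\lceil Mn_*\rceil$ and $T=k^{1+2s/d}\ge n$. The active part of the expansion in Lemma~\ref{lem:exp} lies in a fixed space of dimension at most $C2^{Jd}$. So there is an orthogonal projection $\Pi$ of rank at most $k$ with $\E\|\Pi^\perp g\|^2\le Ck^{-2s/d}$.

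In the network model, add the observation $z=\Pi f+T^{-1/2}\zeta$, where $\zeta$ is an independent standard Gaussian on the range of $\Pi$. Do the same with $g$ in the \textsc{gp} model. Write $P_{y,z}$ and $Q_{y,z}$ for the two joint laws. Convexity of the Kullback--Leibler divergence and \eqref{eq:coupling} give
\[
\mathrm{KL}(P_{y,z}\,\|\,Q_{y,z})\le\tfrac12\E\Bigl[\sum_i(f-g)^2(x_i)+T\|f-g\|^2\Bigr]\le CT\eta_n^2 .
\]
A Gaussian measure $\gamma$ whose covariance has norm $\lambda$ satisfies $W_2^2(\cdot,\gamma)\le2\lambda\,\mathrm{KL}(\cdot\,\|\,\gamma)$ \citep{talagrand1996}. The conditional law $Q_{z|y}$ is Gaussian with covariance norm at most $\|\Sigma_n\|+1/T\le C/n$. By the chain rule, with $y$ drawn from the network model,
\begin{equation}\label{eq:middle}
\E W_2^2(P_{z|y},Q_{z|y})\le C(T/n)\eta_n^2 .
\end{equation}

\emph{Step 4: removing the auxiliary observation.} In the network model,
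\begin{equation}\label{eq:left}
\E W_2^2(P_y,P_{z|y})\le\E\|\Pi^\perp f\|^2+k/T\le C(\eta_n^2+k^{-2s/d}).
\end{equation}
Let $m(y)$ be the \textsc{gp} posterior mean, which is linear in $y$. Its normal equation gives $\|m(v)\|_n^2=\sum_iv_i\,m(v)(x_i)\le|v|\,\|m(v)\|_n$. By Step 1, $\|m(v)\|^2\le C|v|^2/n$.

Let $y'$ be the data generated from $g$ with the same noise as $y$. Then $\E\|m(y)-m(y')\|^2\le C\eta_n^2$ by \eqref{eq:coupling}. Moreover, $\E\|\Pi^\perp m(y')\|^2+\tr(\Pi^\perp\Sigma_n)=\E\|\Pi^\perp g\|^2$. Therefore
\begin{equation}\label{eq:right}
\E W_2^2(Q_{z|y},Q_y)\le\E\|\Pi^\perp m(y)\|^2+\tr(\Pi^\perp\Sigma_n)+k/T\le C(\eta_n^2+k^{-2s/d}).
\end{equation}
Combining \eqref{eq:middle}, \eqref{eq:left} and \eqref{eq:right},
\[
\frac{\E W_2^2(P_y,Q_y)}{\tr\Sigma_n}\le CM^{1+2s/d}\frac{\eta_n^2}{\tr\Sigma_n}+CM^{-2s/d}.
\]
The prior does not depend on $M$. Let $n\to\infty$ and then $M\to\infty$.
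\end{proof}

\subsection{Examples}
\begin{proof}[Proof of Corollary~\ref{cor:cert}]
The mask is interior and spread, and $N(S)=mL\log w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The mask is interior, and $N(S')=N(S)$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to show that $S$ is spread with the stated probability. We may assume that $w$ is large.

Given $k_l$, the stochastic weights of layer $l$ form a uniform subset of a $w\times w$ matrix. Let $a\ge4$ be the least integer above $\max\{3,k_l/(\log w)^\kappa\}$. A given row or column contains at least $a$ of them with probability at most
\[
\binom{k_l}{a}w^{-a}\le\bigl(e(\log w)^\kappa/w\bigr)^4 .
\]
A union bound over at most $2wL\le2w^2$ rows and columns gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
We have $|\Theta|\le Cw^2L$. Every nonempty mask therefore satisfies
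\[
1+N(S)\le C\,\frac{|S|}{|\Theta|}\,w^2L^2\log w .
\]
The parameters of layers $\kappa+1,\dots,L-\kappa$ form an interior mask whose count is at least $\frac16w^2L^2\log w$. It is spread for large $w$, and for bounded $w$ the zero network suffices. Both claims follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and monotonicity in the mask.
\end{proof}

\end{document}
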